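# Kernel matrix algebras require crystalline data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplet arithmetic is motivated by the fact that products and regularized inverses of pseudodifferential operators have kernels which are smooth off the diagonal. We ask for which data sites the kernel matrices inherit this property, uniformly in the number of sites. For every kernel of Matérn type, we prove that such quasi-uniform sites must crystallize: at the scale of the mesh size, they approach a lattice around every interior point. A closed manifold carries such sites if and only if it has an integral affine atlas. Among closed surfaces, only the torus and the Klein bottle qualify. For the exponential kernel on the two-dimensional sphere, already the square of the kernel matrix loses the property, however the quasi-uniform sites are chosen. On arbitrary quasi-uniform sites in a closed manifold, the power $\boldsymbol K^\alpha$ remains spectrally equivalent to the kernel matrix of the corresponding operator power up to $\alpha=2$, and this threshold is sharp.

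## 1. Introduction

Samplets [5] are localized discrete measures with vanishing moments. They compress a kernel matrix whenever the kernel is *asymptotically smooth*, that is, its derivatives of order $j$ grow at most like $\operatorname{dist}(x,y)^{-j}$. Harbrecht, Multerer, Schenk and Schwab [6] developed an arithmetic for the compressed matrices and justified it by pseudodifferential calculus. That calculus concerns integral operators. Its link to the matrices is [6, Theorem 4.1], by which the product of two kernel matrices on equidistributed sites approaches the kernel matrix of the composition in the relative Frobenius norm. No derivatives are controlled in this limit.

In this article, we ask *on which sites the matrices themselves obey the calculus*. When are the powers of a kernel matrix $\boldsymbol K$, or the matrices $\mu^{-1}\boldsymbol I-(\boldsymbol K+\mu\boldsymbol I)^{-1}$, again generated by asymptotically smooth kernels, with constants independent of the number of sites? When is $\boldsymbol K^\alpha$ spectrally equivalent to the kernel matrix of the $\alpha$-th power of the integral operator?

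One might expect good quadrature points to suffice. They do not. We prove that each of these properties, required for all powers or all ridge parameters, forces the sites to be locally close to a lattice (Theorem 4.5). A single kernel of Matérn type, of any smoothness, is enough for this conclusion. Unless the order of the operator is an even integer, even the smoothness of $\boldsymbol K^2$ alone is enough. No defect is tolerated anywhere, so that topological obstructions arise. We determine them completely: a closed manifold admits sites with a matrix calculus exactly if it has an atlas with transition maps in $GL_d(\mathbb Z)\ltimes\mathbb Z^d$ (Theorem 5.5). We also show that, on closed manifolds, spectral equivalence holds for all quasi-uniform sites up to $\alpha=2$, and in general no further (Theorem 3.2).

For the uniform grid on the torus, a mesh-independent matrix calculus was constructed by Faou and Grébert [4]. We are not aware of an earlier result in the converse direction. For $\alpha=2$ and Euclidean domains, Wenzel and Iske [15] bound the Rayleigh quotient of the convolved kernel from below by the squared Rayleigh quotient of $\boldsymbol K$. Theorem 3.2 gives a two-sided comparison of the matrices on closed manifolds. Its threshold is the matrix counterpart of order doubling and saturation in kernel interpolation, see [12, 14].

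The core of our proof is a rigidity theorem for discrete measures (Theorem 4.4). We first derive a spectral gap from the growth of a sequence of norms, in the spirit of Bang [1]. We then apply, in the frequency variable, the Kelvin transform argument for the unique continuation of Riesz potentials. That argument goes back to M. Riesz [11], and we use it in the form of Ilmavirta and Mönkkönen [8]. The algebra in Section 5 is modelled on the commutator characterization of Beals [2].

Section 2 fixes the setting, and Section 3 treats powers up to two. Section 4 proves crystallization, and Section 5 classifies the manifolds. Appendix A lists the standard facts on pseudodifferential operators that we use. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the number of sites and of the vectors or functions involved, and $a\sim b$ if also $b\lesssim a$.

## 2. Kernel matrices

### 2.1. Kernels and data sites

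Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d$, and let $\Omega$ be either $M$ or a Lipschitz subdomain. Fix $t>d$. Throughout, $\kappa$ is a kernel *of Matérn type*. By this we mean the real symmetric kernel of a classical pseudodifferential operator $\mathcal A$ on $M$ which has principal symbol $c_\kappa|\xi|^{-t}$, with a constant $c_\kappa>0$, and satisfies $(\mathcal Af,f)>0$ for $f\neq0$.

Examples are the kernel of $(1-\Delta)^{-t/2}$ and the restriction of the Euclidean Matérn kernel of smoothness $\nu$ to an embedded manifold, where $t=2\nu+d$. Bounded Lipschitz domains in $\mathbb R^d$ are included, since they are flat pieces of closed hypersurfaces in $\mathbb R^{d+1}$.

We consider sets $X=X_n\subset\Omega$ of cardinality $N\to\infty$ and put $h=N^{-1/d}$. They are always assumed to be *$\gamma$-uniform* for some $\gamma\ge1$: distinct sites have distance at least $h/\gamma$, and every point of $\Omega$ is within $\gamma h$ of a site. The index $n$ is mostly suppressed. An operator $\mathcal B$ with continuous kernel $\kappa_{\mathcal B}$ has the kernel matrix
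$$\boldsymbol K_{\mathcal B}=N^{-1}[\kappa_{\mathcal B}(x,y)]_{x,y\in X},$$
and we set $\boldsymbol K=\boldsymbol K_{\mathcal A}$.

### 2.2. Four forms of a matrix calculus

**Definition 2.1.** A sequence of matrices $\boldsymbol T\in\mathbb R^{X\times X}$ is *$m$-asymptotically smooth* if $\boldsymbol T=N^{-1}[k_n(x,y)]_{x,y\in X}$ for some kernels $k_n$ with
$$|\nabla^jk_n(x,y)|\lesssim\operatorname{dist}(x,y)^{-j}\qquad(x\ne y\text{ in }\Omega,\quad 0\le j\le m).\tag{1}$$
It is *asymptotically smooth* if this holds for every $m$. It *preserves $C^m$* if, for all $f,\theta\in C_c^\infty(\Omega)$, the vectors $\theta\cdot\boldsymbol T(f|_X)$ extend to functions that are bounded in $C^m(M)$ uniformly in $n$.

Up to the way derivatives are counted, (1) is the hypothesis of the compression theorem in [6, Section 3.3]. Away from the sites, the kernels $k_n$ may be chosen freely. We study the following properties.

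- **(C1)** Every power $\boldsymbol K^k$, $k\ge1$, is asymptotically smooth.
- **(C2)** For every $\mu>0$, the matrix $\mu^{-1}\boldsymbol I-(\boldsymbol K+\mu\boldsymbol I)^{-1}$ is asymptotically smooth.
- **(C3)** $\Omega=M$, and $\boldsymbol K^\alpha\sim\boldsymbol K_{\mathcal A^\alpha}$ as quadratic forms for every $\alpha>d/t$.
- **(C4)** $\boldsymbol K$ preserves $C^m$ for every $m$.

The constants may depend on $k$, $\mu$, $\alpha$ and $m$. Property (C2) is the matrix version of [6, Lemma 4.4].

## 3. Powers up to two

### 3.1. Discrete Sobolev spaces

In this section $\Omega=M$. Let $\langle u,v\rangle_X=N^{-1}\sum_xu(x)v(x)$, and let $R$ denote restriction to $X$. Then $R^*u=N^{-1}\sum_xu(x)\delta_x$ and $\boldsymbol K_{\mathcal B}=R\mathcal BR^*$. We use the standard sampling inequalities
$$\|Rf\|_X\lesssim\|f\|_{L^2}+h^\sigma\|f\|_{H^\sigma}\quad(\sigma>d/2),\qquad \|f\|_{L^2}\lesssim\|Rf\|_X+h^d\|f\|_{H^d}.\tag{2}$$
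They follow from the Sobolev embedding on balls of radius $\sim h$, cf. [9].

Let $\Pi$ be the spectral projector of $1-\Delta$ for the interval $[0,(c_0/h)^2]$. If $c_0\le1$ is small enough, (2) gives $\|Rf\|_X\sim\|f\|_{L^2}$ on $\operatorname{ran}\Pi$. It also gives $\|R(I-\Pi)f\|_X\lesssim h^\sigma\|f\|_{H^\sigma}$ for $\sigma>d/2$. By duality,
$$\|\Pi R^*u\|_{L^2}\lesssim\|u\|_X,\qquad\|(I-\Pi)R^*u\|_{H^{-\sigma}}\lesssim h^\sigma\|u\|_X\quad(\sigma>d/2).\tag{3}$$

Let $Eu\in\operatorname{ran}\Pi$ be the least squares fit to $u$, and define
$$\|u\|_\sigma^2=\|Eu\|_{H^\sigma}^2+h^{-2\sigma}\|u-REu\|_X^2\qquad(\sigma\ge0).$$
These norms are simultaneously diagonal and form an interpolation scale. They satisfy $\|u\|_0\sim\|u\|_X$ and the inverse inequality $\|u\|_{\sigma+\sigma'}\lesssim h^{-\sigma'}\|u\|_\sigma$ for $\sigma'\ge0$.

Let $\mathcal Eu$ be the sum of $Eu$ and the interpolant of $u-REu$ by disjoint smooth bumps of width $\sim h$. Then
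$$R\mathcal E=I,\qquad\|\mathcal Eu\|_{H^\sigma}\lesssim\|u\|_\sigma\quad(\sigma\ge0),\qquad\|Rf\|_\sigma\lesssim\|f\|_{H^\sigma}\quad(\sigma>d/2).\tag{4}$$
For the last bound, split off $\Pi f$ and apply the inverse inequality to the rest. The minimal norm property of kernel interpolation, (A1) and (4) now give
$$\langle\boldsymbol K_{\mathcal A^\alpha}^{-1}u,u\rangle_X=\min_{Rf=u}\|\mathcal A^{-\alpha/2}f\|_{L^2}^2\sim\|u\|_{\alpha t/2}^2\qquad(\alpha>d/t).$$
In particular, $\|\boldsymbol K^{-1}\|\lesssim h^{-t}$. Since inversion reverses the order of positive definite matrices, we also obtain
$$\boldsymbol K^\alpha\sim\boldsymbol K_{\mathcal A^\alpha}\quad\Longleftrightarrow\quad\|\boldsymbol K^{-\alpha/2}u\|_X\sim\|u\|_{\alpha t/2}.\tag{5}$$

### 3.2. Spectral equivalence

**Lemma 3.1.** *If $\mathcal B\in OPS^{-r}$ with $r>d$, then $\|\boldsymbol K_{\mathcal B}u\|_r\lesssim\|u\|_X$. Moreover, $\|\boldsymbol K^{-1}v\|_X\lesssim\|v\|_t$.*

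*Proof.* If $\Pi\psi=0$, then (2) with $\sigma=r/2$ yields
$$\|R\mathcal B\psi\|_X\lesssim\|\psi\|_{H^{-r}}+h^{r/2}\|\psi\|_{H^{-r/2}}\lesssim h^{r/2}\|\psi\|_{H^{-r/2}}.\tag{6}$$
Hence, by (3), (4) and the inverse inequality,
$$\|\boldsymbol K_{\mathcal B}u\|_r\lesssim\|\mathcal B\Pi R^*u\|_{H^r}+h^{-r}\|R\mathcal B(I-\Pi)R^*u\|_X\lesssim\|u\|_X.$$

Now let $\|v\|_t=1$. By (4), $v=R\mathcal A\varphi$ with $\|\varphi\|_{L^2}\lesssim1$. The operator $\Pi R^*R$ is uniformly positive definite on $\operatorname{ran}\Pi$, so there is $u$ with $\Pi R^*u=\Pi\varphi$ and $\|u\|_X\lesssim1$. Applying (6) and (3) to $\psi=\varphi-R^*u$ gives $\|v-\boldsymbol Ku\|_X\lesssim h^t$. Thus $\|\boldsymbol K^{-1}v-u\|_X\lesssim1$. ∎

**Theorem 3.2.** *For every $\gamma$-uniform sequence in $M$ and every $d/t<\alpha\le2$, there holds $\boldsymbol K^\alpha\sim\boldsymbol K_{\mathcal A^\alpha}$. For $\mathcal A=(1-\Delta)^{-t/2}$ on $\mathbb R^d/\mathbb Z^d$, there is a quasi-uniform sequence for which the equivalence fails for every $\alpha>2$.*

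*Proof.* Lemma 3.1 shows $\|\boldsymbol K^{-1}u\|_X\sim\|u\|_t$. Interpolation gives $\|\boldsymbol K^{-\theta}u\|_X\sim\|u\|_{\theta t}$ for $0\le\theta\le1$, and (5) proves the first claim.

For the second claim, let $Z(z)=\sum_{l\in\mathbb Z^d\setminus\{0\}}|2\pi l|^{-t}e^{2\pi il\cdot z}$. There are arbitrarily small $a$ with $Z(a)\ne Z(2a)$. Otherwise, by continuity, $Z$ would be constant near its strict maximum at $0$. Take
$$X_n=n^{-1}\big(\mathbb Z^d+\{p_1,p_2,p_3\}\big),\qquad(p_1,p_2,p_3)=(0,a,-a).\tag{7}$$
Both matrices leave the three-dimensional space of $n^{-1}\mathbb Z^d$-periodic vectors invariant. On this space, Fourier expansion gives
$$\boldsymbol K=\boldsymbol J+n^{-t}(\boldsymbol Z+o(1)),\qquad\boldsymbol K_{\mathcal A^\alpha}=\boldsymbol J+O(n^{-\alpha t}),$$
where $\boldsymbol J$ projects onto the constants and $\boldsymbol Z=\frac13[Z(p_i-p_j)]$.

The row sums of $\boldsymbol Z$ are not all equal, so there is a unit vector $v\perp\mathbf 1$ with $\langle\boldsymbol Z\mathbf 1,v\rangle_X\ne0$. The leading eigenpair $(\lambda,e)$ of $\boldsymbol K$ on this space tends to $(1,\mathbf 1)$, and
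$$\lambda\langle e,v\rangle_X=\langle\boldsymbol Ke,v\rangle_X=n^{-t}\big(\langle\boldsymbol Z\mathbf 1,v\rangle_X+o(1)\big).$$
Therefore $\langle\boldsymbol K^\alpha v,v\rangle_X\gtrsim n^{-2t}$, whereas $\langle\boldsymbol K_{\mathcal A^\alpha}v,v\rangle_X\lesssim n^{-\alpha t}$. ∎

## 4. Crystallization

### 4.1. Reduction to smooth data

We first show that (C4) follows from each of the other properties. The reason is that it can be tested on finitely many vectors with independent jets. Vectors on $X_n$ are called *uniformly $C^m$* on a set if they extend there to functions that are bounded in $C^m$.

**Lemma 4.1.** *Let $x_0\in\Omega$, and let $f_{1,n},\dots,f_{J,n}\in\mathbb R^{X_n}$ have uniformly bounded entries. Suppose that they are uniformly $C^{2m+1}$ near $x_0$, and that the $m$-jets at $x_0$ of their extensions converge to a basis of the space of $m$-jets. If all $\boldsymbol Kf_{j,n}$ are uniformly $C^m$ near $x_0$, then so is $\boldsymbol K(f|_X)$ for every $f\in C^\infty(M)$.*

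*Proof.* Work in a chart. For large $n$ and $x$ near $x_0$, there are coefficients $c_{j,n}(x)$, bounded in $C^{m+1}$, such that
$$u_n(x,y)=f(y)-\sum_jc_{j,n}(x)f_{j,n}(y)$$
has vanishing $m$-jet in $y$ at $y=x$. Differentiating along the diagonal shows that all derivatives of $u_n$ of order at most $m$ vanish there. Hence $|\nabla_x^ju_n|\lesssim|x-y|^{m+1-j}$ for $j\le m$ and $y$ near $x_0$. For the remaining sites $y$, these derivatives are bounded.

By (A2), the functions $\kappa(\cdot,y)u_n(\cdot,y)$ are therefore bounded in $C^m$ near $x_0$, uniformly in $y\in X$. The claim follows from
$$(\boldsymbol Kf)(x)=\sum_jc_{j,n}(x)(\boldsymbol Kf_{j,n})(x)+N^{-1}\sum_{y\in X}\kappa(x,y)u_n(x,y).\qquad∎$$

**Proposition 4.2.** *Each of* (C1), (C2), (C3) *implies* (C4). *If $t$ is not an even integer and $\boldsymbol K^2$ is $m$-asymptotically smooth, then $\boldsymbol K$ preserves $C^m$.*

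*Proof.* *The case* (C3). The matrix $\boldsymbol K$ is bounded and commutes with $\boldsymbol K^{-\alpha/2}$. By (5), it is bounded in $\|\cdot\|_{\alpha t/2}$. Thus $\mathcal E\boldsymbol KRf$ is bounded in $H^{\alpha t/2}$, which embeds into $C^m$ for large $\alpha$.

In the other cases, a partition of unity reduces the claim to a neighbourhood of a point $x_0\in\Omega$, where we apply Lemma 4.1.

*The square.* We claim that the $m$-jets at $x_0$ of the functions $\kappa_y=\kappa(\cdot,y)$, $y\in\Omega\setminus\{x_0\}$, span all jets. Otherwise there is a distribution $\lambda\ne0$ supported at $x_0$ such that $\mathcal A\lambda$ vanishes in $\Omega\setminus\{x_0\}$. The localized Fourier transform of $\mathcal A\lambda$ is then a polynomial. By (A4), $|\xi|^{-t}Q(\xi)$ is a polynomial for some homogeneous polynomial $Q\ne0$. Its degree is $\deg Q-t$ and its parity is that of $Q$. So $t$ is an even integer, which was excluded.

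Choose points $y_j$ that give a basis of jets, and sites $y_{j,n}\to y_j$. Lemma 4.1 applies to $f_{j,n}=\kappa_{y_{j,n}}|_X$, since $\boldsymbol Kf_{j,n}$ is a column of $N\boldsymbol K^2$.

*The cases* (C1) *and* (C2). Put $\phi_k(z)=z^k\psi_k(z)$, where $\psi_k=1$ for (C1) and $\psi_k(z)=\prod_{i=1}^k(z+i)^{-1}$ for (C2). Then $\phi_k(\boldsymbol K)$ and $\boldsymbol K\phi_k(\boldsymbol K)$ are asymptotically smooth. Indeed, for (C2) both functions are linear combinations of $z$ and the functions $z/(z+i)$.

It suffices to prove the required bound along a subsequence of any given subsequence. We may thus assume that $N^{-1}\sum_x\delta_x$ converges weakly. The limit has a bounded density $\rho$ with $\rho\gtrsim1$ in $\Omega$ and $\rho=0$ outside. The operator $\mathcal G=\mathcal A\rho$ is self-adjoint, positive and injective on $L^2(\Omega,\rho)$. For continuous $\psi$,
$$N\big(\boldsymbol K^2\psi(\boldsymbol K)\big)_{xy}=\langle\kappa_x,\psi(\boldsymbol K)\kappa_y\rangle_X=\langle\kappa_x,\psi(\mathcal G)\kappa_y\rangle_\rho+o(1)$$
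uniformly in $x,y$. For polynomials $\psi$ this follows from the uniform continuity of $\kappa$, and in general from the Weierstrass theorem.

Splitting off the linear term if $k=1$, we see that the entries of $N\phi_k(\boldsymbol K)$ converge uniformly to a continuous kernel $b_k$. Those of $N\boldsymbol K\phi_k(\boldsymbol K)$ converge to $\mathcal A(\rho\,b_k(\cdot,y))(x)$. By (1) and the Arzelà–Ascoli theorem, both limits are smooth off the diagonal, and the extensions in (1) converge there together with their derivatives of lower order.

Since $\phi_1(\boldsymbol K)\gtrsim\boldsymbol K$, we have $b_1(x,x)>0$. Given $x\in\Omega$, choose $y\ne x$ with $b_1(x,y)\ne0$. Elliptic regularity shows that $\rho\,b_1(\cdot,y)$ is smooth near $x$. Hence $\rho\in C^\infty(\Omega)$.

Near $x_0$, each factor $\mathcal A\rho$ now gains $t$ derivatives. By pseudolocality, $x\mapsto(\mathcal A\rho)^{k-2}\mathcal A\delta_x$ is therefore a $C^m$ map into $L^2$ near $x_0$ if $k$ is large. Moreover,
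$$b_k(x,y)=\big\langle(\mathcal A\rho)^{k-2}\mathcal A\delta_x,\ \psi_k(\mathcal G)\kappa_y\big\rangle_\rho .$$
Let $\lambda$ be a distribution of order at most $m$, supported at $x_0$, which annihilates $b_k(\cdot,y)$ for all $y\in\Omega\setminus\{x_0\}$. Then $u=(\mathcal A\rho)^{k-2}\mathcal A\lambda$ satisfies $\mathcal G\psi_k(\mathcal G)u=0$, so $u=0$ in $\Omega$. Repeated use of elliptic regularity shows that $\lambda$ is smooth, hence zero.

The jets of the functions $b_k(\cdot,y)$ thus span. As before, Lemma 4.1 applies to suitable columns of $N\phi_k(\boldsymbol K)$. ∎

### 4.2. Blow-up

Let $\mathcal D$ be the set of measures $\omega=\sum_{y\in\Lambda}w_y\delta_y$ on $\mathbb R^d$ with weights $w_y\in[1/\gamma,\gamma]$, where $0\in\Lambda$, the set $\Lambda$ is $1/\gamma$-separated, and every point of $\mathbb R^d$ is within $\gamma$ of $\Lambda$. This set is compact with respect to vague convergence, which here means local convergence of points and weights.

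Let $g$ be the Riesz kernel whose Fourier transform equals $|\xi|^{-t}$ for $\xi\ne0$. It is a multiple of $|z|^{t-d}$, or of $|z|^{t-d}\log|z|$ if $t-d$ is an even integer. For a homogeneous polynomial $P$, put $m_P=\lfloor t\rfloor+\deg P+1$. We call $\omega$ *$P$-balanced* if
$$\int\big\langle\lambda,(Pg)(\cdot-y)\big\rangle\,\mathrm d\omega(y)=0\tag{8}$$
for every finitely supported signed measure $\lambda$ on $\Lambda$ that annihilates the polynomials of degree less than $m_P$. These $\lambda$ play the role of samplets. The integrand is $O(|y|^{t+\deg P-d-m_P})$, so the integral converges absolutely.

Let $\mathcal D_p\subset\mathcal D$ consist of the measures that are $P$-balanced whenever $1\le\deg P\le p$.

At no extra cost, we admit quadrature weights and nuggets. Let $\boldsymbol W$ be diagonal with entries $w_y\in[1/\gamma,\gamma]$, and let $\boldsymbol V$ be an arbitrary diagonal matrix.

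**Lemma 4.3.** *The set $\mathcal D_p$ is closed. Suppose that $\boldsymbol{KW}+\boldsymbol V$ preserves $C^{\lfloor t\rfloor+p+1}$, and let $X_n\ni x_n\to x_0\in\Omega$. In a chart which is isometric at $x_0$, every limit point of*
$$\omega_n=\sum_yw_y\delta_{(y-x_n)/h}$$
*belongs to $\mathcal D_p$.*

*Proof.* In either assertion, let $\omega_n\to\omega$. Then $\omega\in\mathcal D$. Fix $P$ of degree $q\in[1,p]$ and $\lambda$ as in (8).

A nonzero polynomial has no zeros in the far part of some open cone, so it cannot vanish on $\Lambda$. Hence $\Lambda$ contains a unisolvent set for the polynomials of degree less than $m_P$. Move this set and the support of $\lambda$ to the nearby points of $\operatorname{supp}\omega_n$, and correct the coefficients on the unisolvent set by $o(1)$. This gives measures $\lambda_n\to\lambda$ on $\operatorname{supp}\omega_n$ with the same vanishing moments. The corresponding integrands in (8) converge locally uniformly and decay uniformly. This proves closedness.

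For the second assertion, let $\theta$ be a cutoff in the chart which equals one near $x_0$. Define
$$F_n(x)=h^d\sum_{y\in X}w_y\,\kappa(x,y)P(x-y)\theta(y)\qquad(x\in X\text{ near }x_0).$$
This is a combination, with polynomial coefficients, of the vectors $(\boldsymbol{KW}+\boldsymbol V)(\theta y^\beta)$. The matrix $\boldsymbol V$ drops out because $P(0)=0$. So $F_n$ is uniformly $C^{m_P}$ near $x_0$, and the vanishing moments give
$$O(h^{m_P-t-q})=h^{-t-q}\langle\lambda_n,F_n(x_n+h\,\cdot)\rangle=\int I_n(y)\,\theta(x_n+hy)\,\mathrm d\omega_n(y),\tag{9}$$
where
$$I_n(y)=h^{d-t}\big\langle\lambda_n,\ P(\cdot-y)\,\kappa(x_n+h\,\cdot,x_n+hy)\big\rangle.$$
For large $|y|$, (A2) yields $|I_n(y)|\lesssim|y|^{t+q-d-m_P}$.

For bounded $y$, insert the expansion (A3). Its smooth part contributes $O(h^{d-t-q+m_P})$, and its remainder contributes $o(1)$. In the leading term, freezing the metric at $x_n$ costs $O(h|\log h|)$. If $g$ contains a logarithm, rescaling produces $\log h$ times a polynomial of degree $t-d+q<m_P$, which $\lambda_n$ annihilates. Thus $I_n(y)\to c_\kappa\langle\lambda,(Pg)(\cdot-y)\rangle$ locally uniformly. Since $m_P>t+q$, the limit of (9) is (8). ∎

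### 4.3. Balanced measures are lattices

**Theorem 4.4.** *If $\omega\in\bigcap_p\mathcal D_p$, then $\Lambda$ is a lattice and the weights are constant.*

*Proof.* For a symbol $b$, write $b(D)\omega=\check b*\omega$ and $|b|_*=\sum_{|\beta|\le d+1}\|\partial^\beta b\|_{L^1}$. Since $|\check b(x)|\lesssim|b|_*(1+|x|)^{-d-1}$, we have
$$\|b(D)\omega\|_\infty\lesssim|b|_*,\qquad\|b(D)L\|_\infty\lesssim|b|_*\|L\|_\infty\tag{10}$$
for bounded functions $L$. Away from the origin, the Fourier transform of $Pg$ is $b_P=P(i\partial)|\xi|^{-t}$. Put $r=1/(4\gamma)$.

*Step 1: a band-limited interpolant.* Let $\chi$ be a smooth cutoff which is supported in $|\xi|\le r$ and equals one near $0$. We claim that, for each homogeneous $P$ of positive degree, there is a function $L_P$ with
$$L_P=((1-\chi)b_P)(D)\omega\ \text{ on }\Lambda,\qquad\|L_P\|_\infty\lesssim|(1-\chi)b_P|_*,\tag{11}$$
$$\psi(D)L_P=-(\psi\chi b_P)(D)\omega\quad\text{for all }\psi\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{12}$$
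The essential point is that the constant in (11) does not depend on $P$.

Let $g_P=\check\chi*(Pg)$ and $m=m_P$. The derivatives of $g_P$ of order $m$ are $O((1+|x|)^{t+\deg P-d-m})$. Hence
$$U(x)=\int\Big(g_P(x-y)-\sum_{|\beta|<m}\frac{x^\beta}{\beta!}(\partial^\beta g_P)(-y)\Big)\,\mathrm d\omega(y)$$
converges, and $\partial^\beta U=(\partial^\beta g_P)*\omega$ for $|\beta|=m$. It follows that $U$ has polynomial growth and spectrum in $|\xi|\le r$. Writing $\psi=\sum_{|\beta|=m}\xi^\beta\psi_\beta$ with $\psi_\beta\in C_c^\infty(\mathbb R^d\setminus\{0\})$, we also find $\psi(D)U=(\psi\chi b_P)(D)\omega$.

By (8), every admissible $\lambda$ annihilates $U+((1-\chi)b_P)(D)\omega$. On $\Lambda$, this function therefore agrees with a polynomial $\pi$. Then $L_P=\pi-U$ satisfies (12) and the identity in (11).

To bound $L_P$, take a Schwartz function $\varphi$ with spectrum in the unit ball and $|\varphi|\le\varphi(0)=1$. For $0<\epsilon\le r$, the function $L=\varphi(\epsilon\,\cdot)L_P$ is bounded and has spectrum in $|\xi|\le2r$. Bernstein's inequality gives
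$$\|L\|_\infty\le\sup_\Lambda|L|+\gamma\|\nabla L\|_\infty\le\sup_\Lambda|L_P|+\tfrac12\|L\|_\infty .$$
Letting $\epsilon\to0$ and using (10) proves (11).

*Step 2: a spectral gap.* Choose $\chi=1$ on $|\xi|\le r/2$. We have
$$\Delta|\xi|^{-a}=a(a+2-d)|\xi|^{-a-2},$$
and the factor is nonzero for $a>d$. So, for each $k\ge1$, a multiple $P$ of $|x|^{2k}$ has $b_P=|\xi|^{-t-2k}$. By (11), $\|L_P\|_\infty\lesssim k^{d+1}(r/2)^{-2k}$ uniformly in $k$.

Let $\psi$ be smooth and compactly supported in $0<|\xi|<r/4$. By (12) and (10),
$$\|\psi(D)\omega\|_\infty=\big\|(|\xi|^{t+2k}\psi)(D)L_P\big\|_\infty\le C_\psi\,k^{2d+2}(r/4)^{2k}(r/2)^{-2k}.$$
The right-hand side tends to zero as $k\to\infty$. Hence $\widehat\omega=0$ in $0<|\xi|<r/4$.

*Step 3: unique continuation.* Now choose $\chi$ supported in $|\xi|\le r/8$. By (12) and Step 2, the corresponding functions $L_P$ have spectrum in $\{0\}$. Being bounded, they are constant. For the same reason, $(\chi b)(D)\omega$ is constant for every smooth $b$. Fix $x\in\Lambda$ and put
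$$\ell(b)=(b(D)\omega)(x)-(b(D)\omega)(0).$$
Then $\ell(\chi b)=0$ for smooth $b$. By (11), also $\ell((1-\chi)b_P)=0$ for every polynomial $P$ with $P(0)=0$.

Write $\xi^*=\xi/|\xi|^2$. For a harmonic homogeneous polynomial $Y$ of degree $l$, Hobson's formula reads
$$Y(\partial)|\xi|^{-a}=(-1)^l\,a(a+2)\cdots(a+2l-2)\,Y(\xi)\,|\xi|^{-a-2l}.$$
Thus, for $P=|x|^{2k}Y$, the symbol $b_P$ is a nonzero multiple of $|\xi|^{-t}P(\xi^*)$. Such $P$ span all polynomials, so
$$\ell\big((1-\chi)|\xi|^{-t}Q(\xi^*)\big)=0\tag{13}$$
for every polynomial $Q$ with $Q(0)=0$.

On the support of $1-\chi$, the point $\xi^*$ ranges in a closed ball $B$, and its derivatives are bounded. Since $t>d$, (10) bounds the left-hand side of (13) by a multiple of $\|Q\|_{C^{d+1}(B)}$. By polynomial approximation, (13) extends to all smooth $Q$ with $Q(0)=0$.

Given $b\in C_c^\infty(\mathbb R^d)$, we may take $Q(\zeta)=|\zeta|^{-t}b(\zeta^*)$, which vanishes near $0$. This gives $\ell((1-\chi)b)=0$, and hence $\ell(b)=0$. The functions $\check b$ are dense in the Schwartz space, so $\omega$ is invariant under translation by $x$. As $x\in\Lambda$ was arbitrary, $\Lambda$ is a discrete cocompact subgroup and the weights are constant. ∎

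We call $X$ *$\varepsilon$-crystalline at $x\in X$* if there is a $1/\gamma$-separated lattice $\Gamma_x\subset T_xM$, with covering radius at most $\gamma$, such that the following holds. Within the ball of radius $1/\varepsilon$, every point of $\Gamma_x$ is $\varepsilon$-close to a point of $h^{-1}\exp_x^{-1}(X)$, and vice versa.

**Theorem 4.5 (Crystallization).** *For every $\varepsilon>0$, there is $m=m(d,t,\gamma,\varepsilon)$ with the following property. If $\boldsymbol{KW}+\boldsymbol V$ preserves $C^m$ and $\Omega'\subset\Omega$ is compact, then, for all large $n$, the set $X_n$ is $\varepsilon$-crystalline at every site in $\Omega'$.*

*In particular, the conclusion holds for all $\varepsilon>0$ under any one of* (C1)–(C4). *If $t$ is not an even integer, it already holds if $\boldsymbol K^2$ is asymptotically smooth.*

*Proof.* The sets $\mathcal D_p$ are compact and decreasing. By Theorem 4.4, their intersection consists of measures supported on lattices. Hence there is $p$ such that the support of each $\omega\in\mathcal D_p$ is $\varepsilon/2$-close to one of these lattices in the ball of radius $2/\varepsilon$. Put $m=\lfloor t\rfloor+p+1$.

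If there were exceptional sites $x_n\in\Omega'$ for infinitely many $n$, a subsequence along which $x_n$ and $\omega_n$ converge would contradict Lemma 4.3. The remaining claims follow from Proposition 4.2. ∎

**Remark 4.6.** The sites (7) integrate all trigonometric polynomials of degree less than $n$ exactly. Their blow-up is not a lattice, so all of (C1)–(C4) fail. Quadrature accuracy of arbitrarily high order is thus insufficient for a matrix calculus.

## 5. Integral affine manifolds

From now on $\Omega=M$. An *integral affine atlas* is a smooth atlas whose transition maps are locally of the form $y\mapsto Ty+b$ with $T\in GL_d(\mathbb Z)$ and $b\in\mathbb Z^d$. It need not be related to the metric. Its *$n$-th grid* is the set of points with coordinates in $n^{-1}\mathbb Z^d$. The grids are well defined and quasi-uniform, with $h\sim1/n$.

### 5.1. From crystals to charts

**Lemma 5.1.** *There is $\varepsilon=\varepsilon(d,\gamma)>0$ with the following property. If $X_n$ is $\varepsilon$-crystalline at all sites for all large $n$, then $M$ has an integral affine atlas.*

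*Proof.* For $x\in X$, a reduced basis of $\Gamma_x$ gives a linear map $B_x$ with $B_x\mathbb Z^d=\Gamma_x$ and $\|B_x^{\pm1}\|\le C(d,\gamma)$. Put $\varphi_x=h^{-1}B_x^{-1}\exp_x^{-1}$. The balls $O_x=B(x,2\gamma h)$ cover $M$ and carry a partition of unity $\theta_x$ with $|\nabla\theta_x|\lesssim1/h$. For small $h$, all constants in this proof depend only on $d$ and $\gamma$.

Suppose that $O_x$ meets $O_y$. On any fixed ball, $\varphi_x\circ\varphi_y^{-1}$ is within $o(1)$ in $C^1$ of an affine map with bounded coefficients. The points $0,e_1,\dots,e_d$ are $O(\varepsilon)$-close to images of sites under $\varphi_y$. The images of these sites under $\varphi_x$ are $O(\varepsilon)$-close to $\mathbb Z^d$. Hence there is an affine map $T_{xy}$ with integer coefficients such that
$$|\varphi_x-T_{xy}\varphi_y|+h\,|\nabla(\varphi_x-T_{xy}\varphi_y)|\lesssim\varepsilon+o(1)\quad\text{on }B(x,10\gamma h).\tag{14}$$
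Integer affine maps that are sufficiently close on a fixed ball coincide. For small $\varepsilon$ and $h$, we thus have $T_{xx}=\mathrm{id}$, and $T_{xy}T_{yz}=T_{xz}$ whenever the three balls have a common point. In particular, $T_{xy}$ has the integer inverse $T_{yx}$.

Define $\psi_x=\sum_y\theta_y\,T_{xy}\varphi_y$ on $O_x$. Affine maps commute with convex combinations, so $\psi_x=T_{xy}\psi_y$ on overlaps. By (14), $\psi_x\circ\varphi_x^{-1}$ is $C^1$-close to the identity on the convex set $\varphi_x(O_x)$. The maps $\psi_x$ are therefore charts. ∎

### 5.2. The matrix algebra on grids

Conversely, let $X_n$ be the grids of an integral affine atlas. Define $\rho_n$ by $\rho_n\,\mathrm{dvol}=(n^d/N)\,\mathrm dy$ in the charts. The functions $\rho_n^{\pm1}$ are bounded in $C^\infty(M)$. On grids, the quadrature error for smooth data is itself smooth.

**Lemma 5.2.** *For $\mathcal B\in OPS^{-r}$, $r>d$, and $\sigma\ge0$, there holds*
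$$\|\boldsymbol K_{\mathcal B}Rf-R\mathcal B(\rho_nf)\|_{\sigma+r}\lesssim h^r\|f\|_{H^{\sigma+r}}.$$

*Proof.* By a partition of unity, we may assume that $f$ is supported in a fixed compact subset of a chart and that $\|f\|_{H^{\sigma+r}}=1$. Take cutoffs $\chi$ and $\chi'$ in the chart with $\chi=1$ on this set and $\chi'=1$ near $\operatorname{supp}\chi$. Let $f_0$ be the Fourier truncation of $f$ to $|\xi|\le n$, and put $f_1=f-\chi f_0=\chi(f-f_0)$.

By (2), $\|f_1\|_{L^2}+\|Rf_1\|_X\lesssim h^{\sigma+r}$. Lemma 3.1, (4) and the inverse inequality show that $f_1$ contributes $O(h^r)$ to each of the two terms.

For $\chi f_0$, Poisson summation expresses the difference as
$$\sum_{l\in\mathbb Z^d\setminus\{0\}}R\,\mathcal B(\rho_n\chi\,e_lf_0),\qquad e_l(y)=e^{2\pi inl\cdot y}.$$
The operator $(1-\chi')\mathcal B\rho_n\chi$ is smoothing. Its contribution to the $l$-th term is thus at most a multiple of $\|e_lf_0\|_{H^{-r}}\lesssim(n|l|)^{-r}$.

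Write the remaining operator $\chi'\mathcal B\rho_n\chi$ as $b(x,D)$, with a symbol of order $-r$ which is compactly supported in $x$. Since $e_l=1$ on the grid,
$$R\,b(x,D)(e_lf_0)=R\,b(x,D+2\pi nl)f_0 .$$
For $|\xi|\le n$, every $x$-derivative of $b(x,\xi+2\pi nl)$ is $O((n|l|)^{-r})$. Fourier expansion in $x$ therefore gives $\|b(x,D+2\pi nl)f_0\|_{H^{\sigma+r}}\lesssim(n|l|)^{-r}$. Apply (4) and sum over $l$, using $r>d$. ∎

**Lemma 5.3.** *With $\mathcal B$, $r$ and $\sigma$ as above,*
$$\|\boldsymbol K_{\mathcal B}u\|_{\sigma+r}\lesssim\|u\|_\sigma,\qquad\|\boldsymbol K^{-\sigma/t}u\|_X\sim\|u\|_\sigma .$$
*In particular,* (C3) *holds.*

*Proof.* Split $u=REu+(u-REu)$. For the first part, use Lemma 5.2, (4) and $h^r\|Eu\|_{H^{\sigma+r}}\lesssim\|Eu\|_{H^\sigma}$. For the second part, use Lemma 3.1 and the inverse inequality. This proves the first estimate.

Let $C_n<\infty$ be the norm of $\boldsymbol K^{-1}$ from $\|\cdot\|_{\sigma+t}$ to $\|\cdot\|_\sigma$, and let $\|v\|_{\sigma+t}=1$. Write $v=R\mathcal A(\rho_n\varphi)$ with $\|\varphi\|_{H^\sigma}\lesssim1$. For $0<\epsilon\le c_0$, let $\varphi_\epsilon$ be the spectral truncation of $\varphi$ to $1-\Delta\le(\epsilon/h)^2$. Then $v=\boldsymbol KR\varphi_\epsilon+v_1+v_2$, where
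$$v_1=R\mathcal A(\rho_n\varphi_\epsilon)-\boldsymbol KR\varphi_\epsilon,\qquad v_2=R\mathcal A\big(\rho_n(\varphi-\varphi_\epsilon)\big).$$
We have $\|R\varphi_\epsilon\|_\sigma=\|\varphi_\epsilon\|_{H^\sigma}\lesssim1$. With constants independent of $\epsilon$, Lemma 5.2 and (2) give
$$\|v_1\|_{\sigma+t}\lesssim\epsilon^t,\qquad\|v_2\|_X\lesssim\|\varphi-\varphi_\epsilon\|_{H^{-t}}+h^t\|\varphi-\varphi_\epsilon\|_{L^2}\lesssim(h/\epsilon)^{\sigma+t}.$$
Since $\|\boldsymbol K^{-1}v_2\|_\sigma\lesssim h^{-\sigma-t}\|v_2\|_X$, we obtain
$$C_n\le C\epsilon^{-\sigma-t}+C\epsilon^tC_n.$$
A small fixed $\epsilon$ yields $C_n\lesssim1$. By induction, $\|\boldsymbol K^{-k}u\|_X\sim\|u\|_{kt}$ for all $k\in\mathbb N$. Interpolation and (5) complete the proof. ∎

We extend the scale to $\sigma<0$ by $\|u\|_\sigma=\|\boldsymbol K^{-\sigma/t}u\|_X$. Let $\Psi^{-r}$ be the class of matrix sequences with the following property. For all $j\ge0$ and $\sigma\in\mathbb R$, every $j$-fold commutator with multiplications by smooth functions is uniformly bounded from $\|\cdot\|_\sigma$ to $\|\cdot\|_{\sigma+r+j}$.

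**Theorem 5.4.** *On the grids of an integral affine atlas, the following holds.*

1. $\Psi^{-r}\Psi^{-r'}\subset\Psi^{-r-r'}$.
2. *If $\mathcal B\in OPS^{-r}$ and $r>d$, then $\boldsymbol K_{\mathcal B}\in\Psi^{-r}$.*
3. *For $\mu>0$, there holds $\mu^{-1}\boldsymbol I-(\boldsymbol K+\mu\boldsymbol I)^{-1}\in\Psi^{-t}$.*
4. *For $r>d$, every element of $\Psi^{-r}$ is asymptotically smooth.*

*Proof.* The first claim is the Leibniz rule for commutators.

For the second claim, the mapping property of $\boldsymbol K_{\mathcal B}$ holds for $\sigma\ge0$ by Lemma 5.3. It holds for $\sigma\le-r$ by duality, and in between by interpolation. The commutators are covered by $[f,\boldsymbol K_{\mathcal B}]=\boldsymbol K_{[f,\mathcal B]}$.

The matrix $\boldsymbol S=(\boldsymbol K+\mu\boldsymbol I)^{-1}$ commutes with $\boldsymbol K$, so it is bounded in every norm of the scale. The identity $[f,\boldsymbol S]=-\boldsymbol S[f,\boldsymbol K]\boldsymbol S$ then shows $\boldsymbol S\in\Psi^0$. The third claim follows from $\mu^{-1}\boldsymbol I-\boldsymbol S=\mu^{-1}\boldsymbol{KS}$.

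Finally, let $\boldsymbol T\in\Psi^{-r}$ and let $m\ge0$ be even. Let $\tau(x,y)\sim\operatorname{dist}(x,y)$ be the chordal distance of a smooth Euclidean embedding of $M$. The matrix $\boldsymbol T'=[\tau(x,y)^m\boldsymbol T_{xy}]$ is a sum of $m$-fold commutators with coordinate functions. By (4), the operator $\mathcal E\boldsymbol T'\mathcal E^*$ is bounded from $H^{-j-r/2}$ to $H^{i+r/2}$ whenever $i,j\ge0$ and $i+j\le m$.

Since $r/2>d/2$, the kernel $F$ of this operator is bounded in $C^m(M\times M)$. It agrees with $N\boldsymbol T'$ on $X\times X$. The case $m=0$ shows $N|\boldsymbol T_{xy}|\lesssim1$. Thus, for general $m$, we have $|F|\lesssim\tau^m$ on $X\times X$.

Let $m\ge2$, and consider a point with $\tau\ge Ch$, where $C$ is large. On a ball of radius $\sim\tau$ around it, $F$ differs by $O(\tau^m)$ from its Taylor polynomial of degree $m-1$. This polynomial is therefore $O(\tau^m)$ on the pairs of sites in the ball, which have fill distance $\lesssim\tau/C$. By Markov's inequality, it is $O(\tau^m)$ on the whole ball, and $|\nabla^jF|\lesssim\tau^{m-j}$ at the centre. Hence $F/\tau^m$ satisfies (1) where $\tau\ge Ch$.

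Multiply this function by a smooth cutoff in $\tau/h$ which vanishes on $[0,C]$ and equals one on $[2C,\infty)$. Correct the bounded discrepancies at the pairs of sites with $\tau\le2Ch$ by disjoint bumps of width $\sim h$. These bumps are supported where $\tau\lesssim h$, and their derivatives of order $j$ are $O(h^{-j})$. The resulting kernel satisfies (1). ∎

### 5.3. Classification

**Theorem 5.5.** *Let $\kappa$ be any kernel of Matérn type on $M$, and fix any one of the properties* (C1)–(C4). *Then $M$ carries a quasi-uniform sequence with this property if and only if $M$ has an integral affine atlas. In that case, the grids have all four properties.*

*If $M$ has no such atlas, there is $m_0=m_0(d,t,\gamma)$ such that, for every $\gamma$-uniform sequence:*

- *no matrices $\boldsymbol{KW}+\boldsymbol V$ as in Section 4.2 preserve $C^{m_0}$;*
- *the equivalence $\boldsymbol K^\alpha\sim\boldsymbol K_{\mathcal A^\alpha}$ fails for every $\alpha>(2m_0+d)/t$;*
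- *if $t$ is not an even integer, $\boldsymbol K^2$ is not $m_0$-asymptotically smooth.*

*Proof.* The grids satisfy (C1) and (C2) by Theorem 5.4, (C3) by Lemma 5.3, and (C4) by Proposition 4.2.

Conversely, take $\varepsilon$ from Lemma 5.1, and let $m_0$ be the corresponding order in Theorem 4.5. Preservation of $C^{m_0}$ then produces an integral affine atlas. This proves the first item. The other two items and the necessity of the atlas follow from Proposition 4.2, whose proof uses (C3) only for a single $\alpha$ with $\alpha t/2>m_0+d/2$. ∎

**Corollary 5.6.** *Among closed surfaces, exactly the torus and the Klein bottle carry quasi-uniform sites with one of* (C1)–(C4). *No closed manifold with finite fundamental group does. For the exponential kernel on a closed surface in $\mathbb R^3$ other than a torus, $\boldsymbol K^2$ is not asymptotically smooth for any quasi-uniform sequence.*

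*Proof.* The torus and the Klein bottle are quotients of $\mathbb R^2$ by groups of integer affine maps. A closed surface with an affine atlas has Euler characteristic zero by Benzécri's theorem [3], see also [10]. If an affine manifold had a compact universal cover, the developing map would be a local diffeomorphism from a closed manifold into $\mathbb R^d$, which is impossible. Finally, the exponential kernel on a surface has $t=3$. ∎

## 6. Conclusion

On a closed manifold, kernel matrices on arbitrary quasi-uniform sites reproduce the orders of the operator powers up to the square. The full calculus is a property of crystals, and it is available exactly on integral affine manifolds. For scattered sites, compression estimates of arbitrarily high order for powers and inverses therefore cannot be derived from uniform asymptotic smoothness of these matrices. This does not affect the cost bounds or the Frobenius consistency in [6], nor does it rule out compression to a prescribed accuracy.

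Two questions remain open. The order $m_0$ comes from compactness, and we have no explicit bound for it. Moreover, we have proved crystallization to be necessary and affine grids to be sufficient. These conditions single out the same manifolds, but we have not determined how far admissible sites may deviate from a grid.

## Appendix A. Pseudodifferential operators

We write $OPS^{-r}$ for the operators on $M$ with symbols in $S^{-r}_{1,0}$. The following facts are standard, see [13] and, for the kernel expansions, [7, Section 7.1].

**(A1)** An operator $\mathcal B\in OPS^{-r}$ is pseudolocal and maps $H^\sigma$ to $H^{\sigma+r}$ for all real $\sigma$. Its adjoint lies in $OPS^{-r}$, and $[f,\mathcal B]\in OPS^{-r-1}$ for smooth $f$. The operator $\mathcal A$ has an inverse in $OPS^t$. Hence $u$ is smooth wherever $\mathcal Au$ is smooth, and $\|\mathcal A^{-\theta}f\|_{L^2}\sim\|f\|_{H^{\theta t}}$ for $\theta\ge0$.

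**(A2)** If $r>d$, the kernel of $\mathcal B$ is continuous and satisfies (1) for all $j$. For $j>r-d$, its derivatives of order $j$ are $O(\operatorname{dist}(x,y)^{r-d-j})$. In a chart, multiplying the kernel by $P(x-y)$, with $P$ a homogeneous polynomial, lowers the order of the operator by $\deg P$.

**(A3)** Let $|\cdot|_x$ be the Riemannian norm at $x$, and regard $g$ as a function of the radius. In a chart, there is a smooth function $\kappa_0$ such that, locally uniformly,
$$\kappa(x,y)=\kappa_0(x,y)+c_\kappa\,g(|x-y|_x)+o(|x-y|^{t-d}).$$

**(A4)** Take a chart centred and isometric at $x_0$, and a cutoff $\chi$ equal to one near $x_0$. Let $\lambda\ne0$ be a distribution supported at $x_0$, and let $Q$ be the leading homogeneous part of the polynomial $\widehat\lambda$. Then
$$\widehat{\chi\mathcal A\lambda}(\xi)=c_\kappa|\xi|^{-t}Q(\xi)+O(|\xi|^{\deg Q-t-1})\qquad(|\xi|\to\infty).$$

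## References

[1] H. H. Bang. A property of infinitely differentiable functions. *Proc. Amer. Math. Soc.* 108, 1990.

[2] R. Beals. Characterization of pseudodifferential operators and applications. *Duke Math. J.* 44, 1977.

[3] J.-P. Benzécri. Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France* 88, 1960.

[4] E. Faou and B. Grébert. Discrete pseudo-differential operators and applications to numerical schemes. arXiv:2109.15186.

[5] H. Harbrecht and M. Multerer. Samplets: A new paradigm for data compression. arXiv:2107.03337.

[6] H. Harbrecht, M. Multerer, O. Schenk and Ch. Schwab. Multiresolution kernel matrix algebra. arXiv:2211.11681.

[7] G. C. Hsiao and W. L. Wendland. *Boundary Integral Equations*. Springer, 2008.

[8] J. Ilmavirta and K. Mönkkönen. Unique continuation of the normal operator of the X-ray transform and applications in geophysics. arXiv:1909.05585.

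[9] W. R. Madych. An estimate for multivariate interpolation II. *J. Approx. Theory* 142, 2006.

[10] J. Milnor. On the existence of a connection with curvature zero. *Comment. Math. Helv.* 32, 1958.

[11] M. Riesz. Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* 9, 1938.

[12] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68, 1999.

[13] M. E. Taylor. *Pseudodifferential Operators*. Princeton University Press, 1981.

[14] T. Wenzel. Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

[15] T. Wenzel and A. Iske. Spectral equivalence of unsymmetric kernel matrices and applications. arXiv:2509.24561.
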